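\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myRem}[myDefn]{Remark}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myTheorem}[myDefn]{Theorem}
\DeclareMathOperator{\sign}{sign}
\def\R{\mathbb{R}}
\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\nn{\mathrm{n}}
\def\GT{\Gamma_{\mathrm T}}
\def\GN{\Gamma_{\mathrm N}}
\def\GD{\Gamma_{\mathrm D}}
\def\K{\mathcal K}
\def\C{\mathcal C}
\def\D{\mathcal D}
\def\E{\mathcal E}

\title{Sensitivity Analysis of the Scalar Tresca Friction Problem at Almost Every Parameter on Arbitrary Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the scalar Tresca problem with perturbed loads and friction threshold. Bourdin, Caubet and Jacob de Cordemoy showed that the derivative of its solution solves a Signorini problem, under a twice epi-differentiability hypothesis whose validity they left open. We obtain their conclusion without this hypothesis at almost every parameter of every absolutely continuous family of data. The result holds on every bounded Lipschitz domain, in every dimension, for $\LL^2$ data, and the threshold need not be bounded away from zero. We deduce that the hypothesis itself is true after almost every constant shift of the source term. A counterexample with smooth data on a disk shows that the exceptional sets cannot be removed. The main step is to prove that, at almost every point of a Lipschitz boundary, the friction force is a continuous function of the parameter. For loads of one sign we also prove differentiability with no exceptional set.
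\end{abstract}

\textbf{Keywords:} Tresca friction, Signorini conditions, sensitivity analysis, twice epi-differentiability, Lipschitz domains, separation of phases.

\medskip
\textbf{AMS Classification:} 49Q12, 49J40, 35R35, 74M15.

\section{Introduction}

\paragraph{Mechanical context and motivations.}
Under Tresca's law, a body sticks to its support as long as the friction force stays below a given threshold, and it may slip where the threshold is reached. To optimize a load or to identify a threshold, one has to differentiate the displacement with respect to these data. The stick and slip regions move with the data and can be very irregular, so that assumptions on them are hard to check. It is therefore useful to have a formula for the derivative under assumptions on the data alone.

\paragraph{Objectives and methodology.}
We work in the setting of Bourdin, Caubet and Jacob de Cordemoy~\cite{BCJ}. Let $\Omega\subset\R^d$ be a bounded connected Lipschitz open set. We take $d\ge2$, since for $d=1$ the friction term is finite-dimensional and polyhedral. The boundary $\Gamma$ is partitioned into measurable sets $\GD,\GN,\GT$, where $\GD$ and $\GT$ have positive measure and almost every point of $\GT$ is interior to $\GT$. We call
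$$
D=(f,k,g)\in\D:=\LL^2(\Omega)\times\LL^2(\GN)\times\LL^2(\GT)
$$
\emph{admissible} if $g>0$ a.e. For admissible data $D_t=(f_t,k_t,g_t)$, the problem is
\begin{equation}\tag{TP$_t$}\label{TP}
\left\{\begin{array}{rl}
-\Delta u_t=f_t&\text{in }\Omega,\\
u_t=0&\text{on }\GD,\\
\partial_\nn u_t=k_t&\text{on }\GN,\\
|\lambda_t|\le g_t,\quad \lambda_tu_t=g_t|u_t|&\text{on }\GT,
\end{array}\right.
\end{equation}
where $\lambda_t:=-\partial_\nn u_t$ is the friction force. Its solution lies in the space $V:=\{v\in\HH^1(\Omega)\mid v=0\text{ a.e. on }\GD\}$, with scalar product $a(u,v):=\int_\Omega\nabla u\cdot\nabla v$ and norm $\|\cdot\|$. Put $S_t:=\{|\lambda_t|<g_t\}\subset\GT$ and
\begin{align*}
W_t&:=\{v\in V\mid v=0\text{ a.e. on }S_t\},\\
\K_t&:=\{v\in W_t\mid \lambda_tv\ge0\text{ a.e. on }\GT\cap\{u_t=0\}\},\\
L_t(v)&:=\int_\Omega f_t'v+\int_{\GN}k_t'v-\int_{\GT}g_t'\frac{\lambda_t}{g_t}v .
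\end{align*}
The main result of~\cite[Theorem 3.21]{BCJ} says that, at $t=0$, the right derivative $u_t'$ exists and is the solution of the Signorini problem
\begin{equation}\tag{SP$'_t$}\label{SP}
u_t'\in\K_t,\qquad a(u_t',v-u_t')\ge L_t(v-u_t')\quad\text{for all }v\in\K_t .
\end{equation}
Besides differentiability of the data, it assumes that the friction functional is twice epi-differentiable and that its second epi-derivative can be computed under the integral sign. We call this assumption (H), see Definition~\ref{def:H}. It is verified in~\cite[Appendix A]{BCJ} when $u_0$ vanishes on $\GT$, when $|u_0|$ is bounded below on the slip set, and in a planar situation with continuous $u_0$ and $\partial_\nn u_0$. The general case is left open in~\cite[Remark 3.22]{BCJ}.

Assumptions on the unknown solution also appear in the approach by polyhedricity of Soko{\l}owski and Zol\'esio~\cite[Section 4.5]{SZ}. Christof and Wachsmuth~\cite{CW} proved that polyhedricity fails when the solution has a zero set of measure zero and positive capacity. For the related problem with an $\LL^1(\Omega)$ term, Christof and Meyer~\cite{CM} found, under structural assumptions, that the derivative contains an additional term carried by the interface where the solution changes sign. The general theory is developed in~\cite{Ch}.

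Our objective is to justify~\eqref{SP} with no assumption on the solution. If the data are absolutely continuous in $t$, a Lipschitz estimate shows that $u_t'$ exists for almost every $t$. The difficulty is to identify it, because $\lambda_t'$ is only a measure. If $\lambda_t(x)$ jumped from $-g_t(x)$ to $g_t(x)$ at a time depending on $x$, this measure would have a singular part which~\eqref{SP} does not take into account. We exclude such jumps by a blow-up analysis at almost every boundary point, valid for all $t$ at once.

This is a form of separation of phases. For a flat boundary and constant thresholds, separation was proved by Allen, Lindgren and Petrosyan~\cite{ALP} with monotonicity formulas, see also~\cite{CCF,CF}. On a Lipschitz boundary we compare the solution instead with exact solutions of the homogeneous Neumann problem, which we build from the estimates of Jerison and Kenig~\cite{JK}. They play the role of the correctors in the compactness method of Avellaneda and Lin~\cite{AL}. The idea of following the logarithmic drift of a projection across scales comes from Andersson, Shahgholian and Weiss~\cite{ASW}.

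\paragraph{Main result.}
Theorem~\ref{thm:main} has two parts, both valid in the full setting above.
\begin{itemize}
\item Along every absolutely continuous family of admissible data, $u_t'$ solves~\eqref{SP} for almost every $t$. It even solves the linear equation $a(u_t',v)=L_t(v)$ on $W_t$.
\item For every admissible $(f,k,g)$ and almost every $c\in\R$, assumption (H) and the conclusion of~\cite{BCJ} hold at $t=0$ for all differentiable families starting from $(f+c,k,g)$.
\end{itemize}
Theorem~\ref{thm:counter} gives smooth data for which $u_0'$ does not exist. Thus (H) is false in general and true for almost every load, which answers the question of~\cite{BCJ}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:main} studies some auxiliary problems, then the friction force, and ends with the main theorem. Section~\ref{sec:counter} contains the counterexample. Appendix~\ref{app} proves differentiability at a prescribed parameter under a sign condition on the load.

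\section{Notions from Convex Analysis and Potential Theory}\label{sec:prelim}

\subsection{Convex Analysis}
For admissible $D$, put $\ell(v):=\int_\Omega fv+\int_{\GN}kv$. The solution $u$ is the minimizer over $V$ of $\frac12\|v\|^2+\int_{\GT}g|v|-\ell(v)$. By~\cite[Section 3.1.3]{BCJ}, $(u,\lambda)$ is the unique pair in $V\times\LL^2(\GT)$ such that
\begin{equation}\label{eq:weak}
a(u,v)+\int_{\GT}\lambda v=\ell(v)\quad(v\in V),\qquad |\lambda|\le g,\quad\lambda u=g|u|\quad\text{a.e. on }\GT .
\end{equation}
Note that the traces of $V$ are dense in $\LL^2(\GT)$.

Functions $\phi_t:V\to\R\cup\{+\infty\}$ \emph{Mosco epi-converge} to $\phi$ as $t\to0^+$ if two conditions hold: $\liminf\phi_{t_j}(v_j)\ge\phi(v)$ whenever $t_j\to0^+$ and $v_j\rightharpoonup v$, and every $v$ is the strong limit of some $v_t$ with $\limsup\phi_t(v_t)\le\phi(v)$. The convex indicator function of a set $\C$ is denoted by $\mathrm I_\C$.

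\begin{myDefn}[Assumption (H)]\label{def:H}
The second-order difference quotients of the friction functional $\Phi(t,v):=\int_{\GT}g_t|v|$ are
$$
\Delta_t^2\Phi(v):=\frac1{t^2}\int_{\GT}\big(g_t|u_0+tv|-g_t|u_0|-t\lambda_0v\big).
$$
We say that \emph{(H)} holds if they Mosco epi-converge to $v\mapsto\mathrm I_{\K_0}(v)+\int_{\GT}g_0'\frac{\lambda_0}{g_0}v$.
\end{myDefn}

By~\cite[Propositions 3.17 and 3.19]{BCJ}, this is the fourth hypothesis of~\cite[Theorem 3.21]{BCJ}. We always differentiate $g_t$ in $\LL^2(\GT)$, as is done in all the cases where (H) is verified in~\cite{BCJ}.

\subsection{Functional Framework}
We write $\sigma$ for surface measure, $\fint$ for averages, $\Omega(x,r):=\Omega\cap B(x,r)$ and $\Gamma(x,r):=\Gamma\cap B(x,r)$. We set $v^\pm:=\max(\pm v,0)$ and $T_\delta(s):=\max(-1,\min(1,s/\delta))$. ``Quasi-everywhere'' (q.e.) refers to the capacity of $\HH^1(\R^d)$.

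\begin{myProp}\label{prop:fine}
\begin{enumerate}
\item If $F\in\LL^2(\R^d)$, then $r^{2-d}\int_{B(x,r)}F^2\to0$ as $r\to0$ for $\mathcal H^{d-2}$-a.e.\ $x$, hence q.e.\ and $\sigma$-a.e.
\item Let $v\in\HH^1(\R^d)$ have quasi-continuous representative $\tilde v$. There are smooth functions converging to $v$ in $\HH^1$ and to $\tilde v$ q.e. Moreover $\fint_{\Gamma(x,r)}|v-\tilde v(x)|\to0$ for q.e.\ $x\in\Gamma$.
\item A finite measure $\mu\ge0$ on $\Gamma$ with $\int|\varphi|\,d\mu\le C\|\varphi\|_{\HH^1(\Omega)}$ for all smooth $\varphi$ vanishes on sets of capacity zero.
\item If $h$ is continuous and of bounded variation on an interval, then the total variation of its derivative gives no mass to $\{h=0\}$.
\end{enumerate}
\end{myProp}

For items 1--3 see~\cite[Section 2.4.3]{EG} and~\cite[Chapters 2, 5 and 6]{AH}. The boundary averages in item~2 are deduced from the solid ones by item~1 and the trace inequality $\fint_{\Gamma(x,r)}|v-c|\le C\fint_{B(x,Cr)}(|v-c|+r|\nabla v|)$. For item~4 see~\cite[Proposition 3.92]{AFP}.

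The next statement is due to Jerison and Kenig~\cite{JK} and to Dahlberg~\cite{Da}, see also~\cite[Section 2.1]{Ke}.

\begin{myProp}\label{prop:JK}
Let $O$ be a bounded Lipschitz domain which is star-shaped with respect to a ball.
\begin{enumerate}
\item Let $\psi\in\LL^2(\partial O)$ have mean zero, and let $Z\in\HH^1(O)$ be a weak solution of $\Delta Z=0$, $\partial_\nn Z=\psi$. The nontangential maximal function of $\nabla Z$ has $\LL^2$ norm at most $C_O\|\psi\|_{\LL^2}$. Moreover $\nabla Z$ has nontangential limits a.e., and they satisfy $\nn\cdot\nabla Z=\psi$.
\item The harmonic measure of $O$ with a given pole has a density which belongs to $\LL^2(\partial O)$ and is positive a.e.
\end{enumerate}
\end{myProp}

\section{Main Result}\label{sec:main}
Section~\ref{sec:aux} provides three tools. They are combined in Section~\ref{sec:force} to prove that the friction force has no jumps. The sensitivity analysis is carried out in Section~\ref{sec:sens}.

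\subsection{Some Auxiliary Boundary Value Problems}\label{sec:aux}

\subsubsection{Two Tresca Problems with Different Data}
Inequality~\eqref{eq:kato} below is a boundary version of the $\LL^1$ contraction property of Brezis and Strauss~\cite{BS}.

\begin{myLem}\label{lem:kato}
Let $(u,\lambda)$ and $(\hat u,\hat\lambda)$ correspond to admissible data $D$ and $\hat D$. Then $\|u-\hat u\|\le C\|D-\hat D\|_\D$ and, for $0\le\varphi\in\HH^1(\Omega)$,
\begin{multline}\label{eq:kato}
\int_{\GT}|\lambda-\hat\lambda|\varphi+\int_\Omega\nabla|u-\hat u|\cdot\nabla\varphi\\
\le\int_\Omega|f-\hat f|\varphi+\int_{\GN}|k-\hat k|\varphi+2\int_{\GT}|g-\hat g|\varphi .
\end{multline}
Consequently, for all $\varphi\in\HH^1(\Omega)$,
\begin{equation}\label{eq:dual}
\int_{\GT}|\lambda-\hat\lambda||\varphi|\le C\|D-\hat D\|_\D\|\varphi\|_{\HH^1(\Omega)} .
\end{equation}
\end{myLem}

\begin{proof}
For the first estimate, test the difference of the equations with $u-\hat u$ and use $(\lambda-\hat\lambda)(u-\hat u)\ge(g-\hat g)(|u|-|\hat u|)$.

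Next, replace $|\cdot|$ in the energy by the primitive of $T_\varepsilon$ vanishing at $0$. This changes the energy uniformly by $O(\varepsilon)$, so the minimizers $u_\varepsilon$ converge to $u$ in $V$. They satisfy the equation in~\eqref{eq:weak} with $\lambda_\varepsilon=gT_\varepsilon(u_\varepsilon)$, and hence $\lambda_\varepsilon\rightharpoonup\lambda$ in $\LL^2(\GT)$. Do the same for $\hat D$ and put $z=u_\varepsilon-\hat u_\varepsilon$. Since $T_\varepsilon$ is nondecreasing and bounded by $1$,
$$
(\lambda_\varepsilon-\hat\lambda_\varepsilon)\sign z\ge g|T_\varepsilon(u_\varepsilon)-T_\varepsilon(\hat u_\varepsilon)|-|g-\hat g|\ge|\lambda_\varepsilon-\hat\lambda_\varepsilon|-2|g-\hat g| .
$$
Test the equation for $z$ with $\varphi T_\delta(z)$, where $\varphi\ge0$ is smooth. Drop the nonnegative term $\int\varphi T_\delta'(z)|\nabla z|^2$ and let $\delta\to0$. This gives~\eqref{eq:kato} for the regularized solutions. Weak lower semicontinuity as $\varepsilon\to0$, followed by density in $\varphi$, gives~\eqref{eq:kato}. Applying it to $|\varphi|$ yields~\eqref{eq:dual}.
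\end{proof}

\subsubsection{Homogeneous Neumann and Dirichlet Problems}
We now construct substitutes for the linear functions near almost every boundary point.

\begin{myLem}\label{lem:corr}
There is a $\sigma$-null set $\Sigma$, depending only on $\Omega$ and $\GT$, with the following properties. At each $x\in\GT\setminus\Sigma$, a local graph function of $\Gamma$ is differentiable and its gradient has a Lebesgue point. Moreover there is $r_0>0$ with $\Gamma(x,r_0)\subset\GT$ such that:
\begin{enumerate}
\item there is a linear map $p\in\nn(x)^\perp\mapsto X_p\in\HH^1(\Omega(x,r_0))$ with
$$
\int_\Omega\nabla X_p\cdot\nabla\varphi=0,\qquad\lim_{r\to0}\fint_{\Omega(x,r)}|\nabla X_p-p|^2=0;
$$
\item there are $Y\in\HH^1(\Omega(x,r_0))$ vanishing on $\Gamma(x,r_0)$, a function $0\le\kappa\in\LL^2(\Gamma(x,r_0))$ and a vector $p_0$ with $p_0\cdot\nn(x)=-1$, such that
$$
\int_\Omega\nabla Y\cdot\nabla\varphi+\int_\Gamma\kappa\varphi=0,\qquad
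\lim_{r\to0}\Big(\fint_{\Omega(x,r)}|\nabla Y-p_0|^2+\fint_{\Gamma(x,r)}|\kappa-1|\Big)=0 .
$$
\end{enumerate}
In both equations $\varphi$ ranges over $C_c^\infty(B(x,r_0))$.
\end{myLem}

\begin{proof}
Cover $\Gamma$ by finitely many relatively open graph pieces $\Gamma_0$. We may assume that each is the bottom of a star-shaped Lipschitz domain $O$, obtained by intersecting $\Omega$ with a vertical cylinder. It suffices to treat one piece.

Let $Z$ be as in Proposition~\ref{prop:JK}. We first claim that
\begin{equation}\label{eq:mean}
\fint_{\Omega(x,r)}|\nabla Z-\nabla Z(x)|^2\to0\qquad\text{for a.e. }x\in\Gamma_0 .
\end{equation}
For large $i$, the functions $M_i(z):=\sup_{0<h<1/i}|\nabla Z(z+he_d)-\nabla Z(z)|$ belong to $\LL^2(\Gamma_0)$, and they decrease to $0$ a.e. For small $r$, integration along vertical segments bounds the average in~\eqref{eq:mean} by
$$
C\fint_{\Gamma(x,Cr)}\big(M_i^2+|\nabla Z-\nabla Z(x)|^2\big).
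$$
For a.e.\ $x$ this tends to $CM_i(x)^2$ for every such $i$. The claim follows.

Let $q\in\mathbb Q^d$, and let $U$ be the intersection of $\Gamma_0$ with an open ball of rational center and radius. Let $Z_{U,q}$ be harmonic in $O$ with Neumann datum $q\cdot\nn$ on $U$, zero on $\Gamma_0\setminus U$, and on $\partial O\setminus\Gamma_0$ the constant that makes the mean zero. Then $X_{U,q}(z):=q\cdot z-Z_{U,q}(z)$ has zero Neumann datum on $U$, its gradient is tangential a.e.\ on $U$, and
$$
\int_{\Gamma_0}|\nabla X_{U,q}-q|^2\le C\int_U|q\cdot\nn|^2 ,
$$
with $C$ independent of $U$ and $q$. Let $G$ be the measurable set of $x\in\Gamma_0$ at which the vectors $\nabla X_{U,q}(x)$, with $U\ni x$, span $\nn(x)^\perp$.

Let $x_0$ be a Lebesgue point of $\nn$ and let $\varepsilon>0$ be small. Choose rational $q_1,\dots,q_{d-1}$ within $\varepsilon$ of an orthonormal basis of $\nn(x_0)^\perp$, and choose $U$ with $\Gamma(x_0,r)\subset U\subset\Gamma(x_0,2r)$. For small $r$ we have $\int_U|q_i\cdot\nn|^2\le C\varepsilon^2r^{d-1}$. By Chebyshev's inequality, $|\nabla X_{U,q_i}-q_i|\le\sqrt\varepsilon$ for all $i$, outside a set of measure at most $C\varepsilon r^{d-1}$. Where this holds the gradients are linearly independent. Thus $\Gamma_0\setminus G$ has density zero at a.e.\ point, and so it is null. Item~1 follows from~\eqref{eq:mean} by taking linear combinations of $d-1$ of these countably many functions.

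Finally, the Green function of $O$ has Neumann datum $-P$, where $P$ is the density of harmonic measure. It differs from the fundamental solution by a function to which Proposition~\ref{prop:JK} and~\eqref{eq:mean} apply. For a.e.\ $x$, item~2 is obtained by dividing the Green function and $P$ by $P(x)>0$.
\end{proof}

\subsubsection{A Tresca Problem in a Half-Space}
We write $z=(z',y)\in\R^{d-1}\times\R$, $B_R^+:=B(0,R)\cap\{y>0\}$, $B_R':=B(0,R)\cap\{y=0\}$ and $[F]_R:=(\fint_{B_R^+}|F|^2)^{1/2}$.

\begin{myLem}\label{lem:liouville}
Let $\gamma>0$. Let $U$ be harmonic in $\{y>0\}$, with $U\in\HH^1(B_R^+)$ for all $R$ and $\sup_R[\nabla U]_R<\infty$. Assume that $\partial_yU=\mu$ weakly on $\{y=0\}$, where $|\mu|\le\gamma$ and $\mu U=\gamma|U|$. Then $U=by+c$ for constants $b\in[-\gamma,\gamma]$ and $c$.
\end{myLem}

\begin{proof}
Let $h$ be tangential and $w=U(\cdot+h)-U$. We have $w\,\partial_yw\ge0$ on $\{y=0\}$. Testing with $\varphi T_\delta(w^\pm)$ shows that the even extensions of $w^\pm$ are subharmonic in $\R^d$. They are bounded, because $[w]_R\le C|h|$ for $R\ge|h|$.

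The averages of a bounded subharmonic function over $B(0,R)$ tend to its supremum as $R\to\infty$, since they differ by $o(1)$ from its averages over $B(z,R)$ for any fixed $z$. If both $w^\pm$ were nonzero, the function $w^+/\sup w^++w^-/\sup w^-\le1$ would have averages tending to $2$. Hence $w$ has one sign.

It follows that every tangential derivative of $U$ has one sign. Then no two values of $\nabla_{z'}U$ are linearly independent, so $U$ depends only on $y$ and on one tangential variable. Now $w^\pm$ are bounded subharmonic functions on a plane, hence constant. Therefore $\nabla_{z'}U$ is constant, and $U=p\cdot z'+by+c$ with $\mu=b$. If $p\ne0$, then $U$ takes both signs on $\{y=0\}$, which forces $b=\gamma$ and $b=-\gamma$. So $p=0$.
\end{proof}

\subsection{Regularity of the Friction Force}\label{sec:force}

\subsubsection{Oscillation in Space}
It is essential in the next result that $\Sigma$ does not depend on the data.

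\begin{myProp}\label{prop:vmo}
Let $x\in\GT\setminus\Sigma$ and let $D$ be admissible. Assume that, for some $\gamma\ge0$ and $m\in\R$,
\begin{equation}\label{eq:hyp}
r^{2-d}\int_{\Omega(x,r)}f^2+\fint_{\Gamma(x,r)}|g-\gamma|^2+\fint_{\Gamma(x,r)}|u-m|\to0\quad\text{as }r\to0 .
\end{equation}
Then $\inf_{b\in\R}\fint_{\Gamma(x,r)}|\lambda-b|\to0$ as $r\to0$.
\end{myProp}

\begin{proof}
If $\gamma=0$, take $b=0$. If $m\neq0$, then $\lambda=g\sign m$ on a set of density one at $x$, and we take $b=\gamma\sign m$. From now on $\gamma>0$ and $m=0$. Constants may depend on $x$, $D$ and $u$.

\emph{Step 0: flattening and compactness.} Take graph coordinates with $x=0$ and $\Omega=\{z_d>\phi(z')\}$ locally. The map
$$
\Psi(z)=z+\big(\phi(z')-\nabla\phi(0)\cdot z'\big)e_d
$$
is bi-Lipschitz, preserves volume, and locally sends a half-space onto $\Omega$. Its differential tends to the identity in quadratic mean at $0$. Compose all functions with $\Psi$, multiply $g,\lambda,\kappa$ by the surface Jacobian, and rotate the half-space to $\{y>0\}$. The limits in~\eqref{eq:hyp} and in Lemma~\ref{lem:corr} are preserved. The Dirichlet form becomes $\int A\nabla u\cdot\nabla v$, with $A$ bounded, uniformly elliptic and $[A-I]_r\to0$.

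Write $v^r(z):=v(rz)/r$. By the Poincar\'e and trace inequalities, the means of $v$ over $B_r'$ and $B_{r/2}'$ differ by at most $Cr[\nabla v]_r$. If these means tend to $0$, it follows that
\begin{equation}\label{eq:tele}
\|v^r\|_{\HH^1(B_1^+)}\le C\sum_{i\ge0}2^{-i}[\nabla v]_{2^{-i}r}.
\end{equation}
The means of $X_p$ converge, and we subtract their limit from $X_p$. Applying~\eqref{eq:tele} to $X_p-p\cdot z$ and to $Y-p_0\cdot z$ gives, for every $R$,
\begin{equation}\label{eq:XY}
X_p^r\to p\cdot z,\qquad Y^r\to y\qquad\text{in }\HH^1(B_R^+).
\end{equation}
Here $p_0\cdot z=y$ because $Y$ vanishes on the boundary. By linearity, the first convergence is uniform for $|p|\le1$.

We will use the following compactness property. Let $r_j\to0$, and let $v_j$ be bounded in $\HH^1(B_R^+)$ with
$$
\int A(r_j\cdot)\nabla v_j\cdot\nabla\varphi=\int F_j\varphi-\int_{B_R'}\mu_j\varphi\qquad(\varphi\in C_c^\infty(B(0,R))),
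$$
where $F_j\to0$ and $\mu_j\rightharpoonup\mu$ in $\LL^2$. Then a subsequence converges weakly to a harmonic function $v$ with $\partial_yv=\mu$ on $B'_R$. The convergence is strong in $\HH^1(B_\rho^+)$ for $\rho<R$, as one sees by testing with $\eta^2(v_j-v)$ for a cutoff $\eta$ and using the compactness of the trace. Note that, by~\eqref{eq:hyp}, $rf(r\cdot)\to0$ in $\LL^2(B_R^+)$ and $\lambda(r\cdot)$ is bounded in $\LL^2(B_R')$.

For small $r$ we have $|p|/2\le[\nabla X_p]_r\le2|p|$. Hence
$$
\E(r):=\min_p[\nabla u-\nabla X_p]_r
$$
is attained at a unique tangential vector $p(r)$, which is continuous in $r$.

\emph{Step 1: $\E$ is bounded near $0$.} Fix $\vartheta\in(0,1/2)$ such that $[\nabla v-\nabla v(0)]_\vartheta\le\frac14[\nabla v]_1$ for all harmonic functions in the unit ball that are even in $y$. It suffices to show that $\E(\vartheta r)\le\frac12\E(r)+C$ for all small $r$. Otherwise there are $r_j\to0$ with $\E(\vartheta r_j)>\frac12\E(r_j)+j$. Since $\E(\vartheta r)\le\vartheta^{-d/2}\E(r)$, we get $\E(r_j)\to\infty$.

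Let $v_j$ be $(u-X_{p(r_j)})^{r_j}/\E(r_j)$ minus its mean over $B_1^+$. The compactness property applies with $\mu=0$. The limit $v$ has a harmonic even extension, $[\nabla v]_1\le1$, and $q:=\nabla v(0)$ is tangential. Using the competitor $p(r_j)+\E(r_j)q$, we reach the contradiction
$$
\frac12<\frac{\E(\vartheta r_j)}{\E(r_j)}\le[\nabla v_j-\nabla X_q^{r_j}]_\vartheta\longrightarrow[\nabla v-q]_\vartheta\le\frac14 .
$$
Thus $\E$ is bounded on some interval $(0,r_*]$. It follows that $|p(r)-p(\rho)|\le C$ for $r/2\le\rho\le r\le r_*$, and therefore
\begin{equation}\label{eq:log}
[\nabla u-\nabla X_{p(r)}]_\rho\le C\big(1+|\log(\rho/r)|\big)\qquad(r,\rho\le r_*).
\end{equation}

\emph{Step 2: $p$ is bounded near $0$.} Suppose not. Choose $r_j$ maximizing $|p|$ on $[r_*/j,r_*]$, and put $p_j=p(r_j)$. Then $r_j\to0$, $|p_j|\to\infty$, and along a subsequence $p_j/|p_j|\to e$. By~\eqref{eq:tele} and~\eqref{eq:log}, $v_j:=(u-X_{p_j})^{r_j}$ is bounded in every $\HH^1(B_R^+)$. Hence $u^{r_j}/|p_j|\to e\cdot z$ in $\LL^2(B_R')$, and the friction law gives $\lambda(r_j\cdot)\to\gamma\sign(e\cdot z)$ in $\LL^2(B_R')$. A subsequence of $v_j$ thus converges in every $\HH^1(B_R^+)$ to a harmonic function $v$ with
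$$
\partial_yv=\gamma\sign(e\cdot z)\ \text{ on }\{y=0\},\qquad[\nabla v]_R\le C(1+|\log R|).
$$
With $\zeta=e\cdot z+iy$, the function $v_*:=\frac{2\gamma}\pi\operatorname{Re}\big(\zeta\log(-i\zeta)-\zeta\big)$ has the same properties, and $\partial_ev_*=\frac{2\gamma}\pi\log|\zeta|$. By even reflection and Liouville's theorem, $v-v_*$ is affine. Therefore
\begin{equation}\label{eq:drift}
\fint_{B_R^+}\partial_ev=\frac{2\gamma}\pi\log R+\text{constant}.
\end{equation}

On the other hand, fix $R\ge1$. The vector $q_j:=p(Rr_j)-p_j$ minimizes $q\mapsto[\nabla v_j-\nabla X_q^{r_j}]_R$. By~\eqref{eq:XY} it converges to the tangential part of $\fint_{B_R^+}\nabla v$. For large $j$, the choice of $r_j$ gives $|p_j+q_j|\le|p_j|$, so $p_j\cdot q_j\le0$. Hence $\fint_{B_R^+}\partial_ev\le0$ for all $R\ge1$, which contradicts~\eqref{eq:drift}.

\emph{Step 3: conclusion.} By Steps 1 and 2, $[\nabla u]_r$ is bounded. By~\eqref{eq:tele}, so is $\|u^r\|_{\HH^1(B_1^+)}$. Let $r_j\to0$ be arbitrary. Along a subsequence, $u^{r_j}\to U$ in every $\HH^1(B_R^+)$ and $\lambda(r_j\cdot)\rightharpoonup\mu$ in every $\LL^2(B'_R)$. The friction law passes to the limit, so Lemma~\ref{lem:liouville} gives $U=by+c$ with $|b|\le\gamma$. Since $\|U^R\|_{\HH^1(B_1^+)}\le C$ for all $R>0$, we have $c=0$.

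It remains to make the convergence of $\lambda(r_j\cdot)$ strong. In the original coordinates, let $\chi\in C_c^\infty(B(x,r_0))$ equal $1$ near $x$. The pair $(\hat u,\hat\lambda)=(b\chi Y,b\chi\kappa)$ solves~\eqref{eq:weak} for the admissible data
$$
\hat f=-\Delta\hat u,\qquad\hat k=0,\qquad\hat g=\max(g,|\hat\lambda|),
$$
and $\hat f=0$ near $x$. After flattening and rescaling, \eqref{eq:kato} gives, for $0\le\varphi\in C_c^\infty(\R^d)$ and large $j$,
\begin{multline*}
\int_{\{y=0\}}|\lambda-b\kappa|(r_j\cdot)\,\varphi\le C\int_{\{y>0\}}|\nabla(u^{r_j}-bY^{r_j})||\nabla\varphi|\\
+\int_{\{y>0\}}r_j|f(r_j\cdot)|\varphi+2\int_{\{y=0\}}(|b|\kappa-g)^+(r_j\cdot)\,\varphi .
\end{multline*}
The three terms tend to $0$ by~\eqref{eq:XY}, \eqref{eq:hyp} and $|b|\le\gamma$. Thus $\lambda(r_j\cdot)\to b$ in $\LL^1_{\rm loc}$. Every sequence of radii has such a subsequence, and the proposition follows.
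\end{proof}

\subsubsection{Continuity with Respect to the Parameter}
Let $t\in[0,T]\mapsto D_t\in\D$ be absolutely continuous, with admissible values. By Lemma~\ref{lem:kato}, $u_t\in V$ and $\lambda_t\in\HH^1(\Omega)^*$ are absolutely continuous, hence strongly differentiable a.e. Also $\lambda_t$ is continuous in $\LL^1(\GT)$.

By integrating the derivatives in $t$, we choose jointly measurable versions $f(t,x)$, $g(t,x)$, $u(t,x)$ of $f_t$, $g_t$, $u_t|_{\GT}$ which are absolutely continuous in $t$. By Minkowski's inequality they are $\LL^2$ functions of $x$ with values in $C([0,T])$. Apply Lebesgue's theorem in this separable Banach space to $g$ and $u$, and Proposition~\ref{prop:fine}(1) to $\sup_t|f(t,\cdot)|$. We obtain:
\begin{equation}\label{eq:allt}
\text{for a.e.\ }x\in\GT,\ \eqref{eq:hyp}\text{ holds for every }t,\text{ with }\gamma=g(t,x),\ m=u(t,x).
\end{equation}

\begin{myProp}\label{prop:cont}
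There is a Borel function $\lambda(t,x)$ on $(0,T)\times\GT$, with $\lambda(t,\cdot)=\lambda_t$ a.e.\ for every $t$, such that for a.e.\ $x$:
\begin{enumerate}
\item $\lambda(\cdot,x)$ is continuous, has bounded variation, and $|\lambda(\cdot,x)|\le g(\cdot,x)$;
\item for every $t$, the point $x$ is a Lebesgue point of $\lambda_t$, with value $\lambda(t,x)$.
\end{enumerate}
The measures $m_x:=\partial_t\lambda(\cdot,x)$ satisfy, for open intervals $J$ and $\varphi\in\HH^1(\Omega)$,
\begin{equation}\label{eq:var}
\int_{\GT}|m_x|(J)\,|\varphi(x)|\,d\sigma(x)\le C\|\varphi\|_{\HH^1(\Omega)}\int_J\|D_t'\|_\D\,dt .
\end{equation}
\end{myProp}

\begin{proof}
\emph{Construction.} We may take $T=1$. Fix Borel representatives of $\lambda_q$ for dyadic $q$. Sum~\eqref{eq:dual} over dyadic partitions and use monotone convergence. This gives~\eqref{eq:var} with $|m_x|(J)$ replaced by the variation of $q\mapsto\lambda_q(x)$ over the dyadic points of $J$. Taking $\varphi=1$, we see that this variation is finite for a.e.\ $x$. For such $x$ put $\lambda(t,x):=\lim_{q\downarrow t}\lambda_q(x)$, and put $\lambda(t,x):=0$ otherwise. This function is right-continuous and of bounded variation in $t$. It satisfies~\eqref{eq:var} and the bound in item~1. By continuity in $\LL^1$, it represents $\lambda_t$ for every $t$.

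\emph{Absence of jumps.} Suppose that the set of $x$ for which $\lambda(\cdot,x)$ has a jump is not null. By countability, there are rationals $s_1<s_2$ and $\alpha\ne\beta$, and a set $E$ of positive measure in one graph piece, such that each $x\in E$ has a time $\tau(x)\in(s_1,s_2)$ with
$$
|\lambda(t,x)-\alpha|\le\delta\ \text{ for }s_1\le t<\tau(x),\qquad
|\lambda(t,x)-\beta|\le\delta\ \text{ for }\tau(x)\le t<s_2 ,
$$
where $\delta=|\alpha-\beta|/4$. By right-continuity these conditions can be tested at rational times, so $E$ and $\tau$ may be taken measurable. Each level set of $\tau$ is null, because $\lambda_t$ is continuous in $\LL^1$.

Identify $E$ with its projection on $\R^{d-1}$. For a dyadic cube $Q$, call $x\in E\cap Q$ \emph{balanced in $Q$} if each of the sets $\{\tau<\tau(x)\}$ and $\{\tau>\tau(x)\}$ fills at least one third of $E\cap Q$. The distribution of $\tau$ has no atoms, so the balanced points fill one third of $E\cap Q$. By Fatou's lemma, the points that are balanced in arbitrarily small cubes form a set of measure at least $|E|/3$.

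Choose such a point $x\notin\Sigma$ which is a density point of $E$ and satisfies~\eqref{eq:allt}, and let $t=\tau(x)$. In arbitrarily small balls about $x$, the function $\lambda_t$ is within $\delta$ of $\alpha$ on a fixed fraction of the ball, and within $\delta$ of $\beta$ on another fixed fraction. This contradicts Proposition~\ref{prop:vmo} for $D_t$, and item~1 is proved.

\emph{Lebesgue points.} Almost every $x$ is a Lebesgue point of all the functions $\lambda(q,\cdot)$ and $z\mapsto|m_z|(J)$, for dyadic $q$ and open intervals $J$ with dyadic endpoints. If $t,q\in J$, then
$$
|\lambda(t,z)-\lambda(t,x)|\le|m_z|(J)+|\lambda(q,z)-\lambda(q,x)|+|m_x|(J).
$$
Hence $\limsup_{r\to0}\fint_{\Gamma(x,r)}|\lambda_t-\lambda(t,x)|\le2|m_x|(J)$. Since $m_x$ has no atoms, shrinking $J$ to $\{t\}$ gives item~2.
\end{proof}

\subsection{Sensitivity Analysis}\label{sec:sens}

\subsubsection{Second-Order Difference Quotients}
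Fix admissible data $D_0$ and set
$$
Q_t(v):=\frac1{t^2}\int_{\GT}\big(g_0|u_0+tv|-\lambda_0(u_0+tv)\big).
$$
The integrand is nonnegative and convex in $v$, and $Q_t(0)=0$. Let
$$
\mathcal R:=\{v\in V\mid Q_t(v_t)\to0\text{ for some }v_t\to v\text{ in }V\text{ as }t\to0^+\}.
$$
This set is closed, by a diagonal argument. It is a cone, since $Q_t(Mv)=M^2Q_{Mt}(v)$ for $M>0$. The next lemma adapts the standard link between epi-differentiability and sensitivity~\cite{Do,AB}. Its assumptions involve $D_0$ only.

\begin{myLem}\label{lem:epi}
Let $\C\subset\K_0\cap\mathcal R$ be a closed convex cone. Assume that $v\in\C$ whenever $v_j\rightharpoonup v\in\K_0$, $t_j\to0^+$ and $Q_{t_j}(v_j)$ is bounded. Let $(D_t)_{t\ge0}$ be any admissible family starting from $D_0$ and right differentiable in $\D$ at $0$. Then $\Delta_t^2\Phi$ Mosco epi-converges to $v\mapsto\mathrm I_\C(v)+\int_{\GT}g_0'\frac{\lambda_0}{g_0}v$. Moreover $u_t$ is right differentiable in $V$ at $0$, and $u_0'$ is the minimizer of $\frac12\|v\|^2-L_0(v)$ over $\C$.
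\end{myLem}

\begin{proof}
We have $\Delta_t^2\Phi=Q_t+R_t$, where
$$
R_t(v):=\int_{\GT}\frac{g_t-g_0}t\,\frac{|u_0+tv|-|u_0|}t .
$$
Let $t_j\to0^+$ and $v_j\rightharpoonup v$. By compactness of the trace, the last quotient converges in $\LL^2(\GT)$ to the function $h_v$ equal to $v\sign u_0$ on $\{u_0\ne0\}$ and to $|v|$ on $\{u_0=0\}$. Hence
$$
R_{t_j}(v_j)\to\int_{\GT}g_0'h_v,\qquad t_jQ_{t_j}(v_j)\to\int_{\GT}(g_0h_v-\lambda_0v).
$$
Now $g_0h_v\ge\lambda_0v$, with equality a.e.\ exactly when $v\in\K_0$. So if $Q_{t_j}(v_j)$ is bounded, then $v\in\K_0$, and therefore $v\in\C$. Together with $Q_t\ge0$ and $\C\subset\mathcal R$, this proves the Mosco epi-convergence.

By~\eqref{eq:weak}, the quotient $w_t:=(u_t-u_0)/t$ minimizes
\begin{equation}\label{eq:Jt}
J_t(v):=\tfrac12\|v\|^2-\frac{\ell_t-\ell_0}t(v)+Q_t(v)+R_t(v).
\end{equation}
It is bounded by Lemma~\ref{lem:kato}, and $Q_t(w_t)$ is bounded because $J_t(w_t)\le J_t(0)=0$. Let $w_{t_j}\rightharpoonup w$, so that $w\in\C$. For $v\in\C$, compare $w_t$ with a family $v_t$ from the definition of $\mathcal R$. This gives
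$$
\tfrac12\limsup\|w_{t_j}\|^2-L_0(w)\le\tfrac12\|v\|^2-L_0(v).
$$
Thus $w$ is the stated minimizer, and the choice $v=w$ gives strong convergence.
\end{proof}

\subsubsection{The Derivative of the Solution}
We can now state the main theorem. The domain and the partition of its boundary are subject only to the assumptions of the introduction.

\begin{myTheorem}\label{thm:main}
\begin{enumerate}
\item Let $t\in[0,T]\mapsto D_t\in\D$ be absolutely continuous, with admissible values. For almost every $t$, the solution of~\eqref{TP} is differentiable in $V$, and $u_t'$ is the solution of the Signorini problem~\eqref{SP}. More precisely, $u_t'=0$ a.e.\ on $\GT\cap\{u_t=0\}$, and
\begin{equation}\label{eq:linear}
u_t'\in W_t,\qquad a(u_t',v)=L_t(v)\quad\text{for all }v\in W_t .
\end{equation}
\item Let $(f,k,g)$ be admissible. There is a null set $N\subset\R$ such that the following holds for $c\notin N$ and $D_0=(f+c,k,g)$. We have $\K_0=W_0$. For every admissible family $(D_t)_{t\ge0}$ starting from $D_0$ and right differentiable in $\D$ at $0$, assumption \emph{(H)} holds, and the right derivative $u_0'$ exists and solves~\eqref{SP} and~\eqref{eq:linear} at $t=0$.
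\end{enumerate}
\end{myTheorem}

\begin{myRem}
Let $w_s$ be the solution of the Signorini problem at the parameter $s$. Item~1 gives $u_t=u_0+\int_0^tw_s\,ds$ for \emph{every} $t$. The first-order approximation of~\cite{BCJ} thus has an exact integrated form which needs no assumption on the solution.
\end{myRem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item 1.} Let $\Gamma^*\subset\GT$ be a Borel set of full measure on which~\eqref{eq:allt} and Proposition~\ref{prop:cont} hold. Put
$$
\mathcal Z:=\{(t,x)\in(0,T)\times\Gamma^*\mid|\lambda(t,x)|<g(t,x)\}.
$$
If $(t,x)\in\mathcal Z$, then $x$ is a Lebesgue point of $g_t-|\lambda_t|$ with positive value. Hence $S_t$ has density one at $x$.

Let $\xi:=\lambda/g$ where $g>0$ and $\xi:=0$ elsewhere. Define signed measures by
$$
\rho_x:=m_x-\xi(t,x)\,\partial_tg(t,x)\,dt,\qquad\rho(dt,dx):=\rho_x(dt)\,\sigma(dx).
$$
Apply Proposition~\ref{prop:fine}(4) to the continuous functions $\lambda(\cdot,x)\mp g(\cdot,x)$. It shows that $m_x=\pm\partial_tg\,dt$ on $\{\lambda=\pm g\}$, and in particular $m_x=0$ on $\{g=0\}$. Therefore $\rho$ is concentrated on $\mathcal Z$.

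Estimate~\eqref{eq:var} holds for $\rho_x$ with a larger constant. With $\varphi=1$, it shows that the $t$-marginal of $|\rho|$ is finite and absolutely continuous. By disintegration, $\rho=\nu_t(dx)\,dt$ and $|\rho|=|\nu_t|(dx)\,dt$, where for a.e.\ $t$ the finite signed measure $\nu_t$ is concentrated on the density points of $S_t$. For smooth $\varphi$ and $0<s<t<T$ we have
$$
\int_{\GT}(\lambda_t-\lambda_s)\varphi=\int_{\GT}m_x((s,t])\varphi(x)\,d\sigma(x).
$$
Differentiate this identity and the estimate for $\rho_x$, first for a countable set of $\varphi$ that is dense in the $C^1$ norm. We obtain, for a.e.\ $t$ and all smooth $\varphi$,
\begin{equation}\label{eq:nu}
\langle\lambda_t',\varphi\rangle=\int_{\GT}g_t'\frac{\lambda_t}{g_t}\varphi+\int\varphi\,d\nu_t,\qquad
\int|\varphi|\,d|\nu_t|\le C\|D_t'\|_\D\|\varphi\|_{\HH^1(\Omega)} .
\end{equation}

Fix such a $t$ at which $u_t'$ also exists, and let $v\in W_t$, extended to $\HH^1(\R^d)$. By Proposition~\ref{prop:fine}, $|\nu_t|$ vanishes on sets of capacity zero. The smooth approximations of $v$ given there are Cauchy in $\LL^1(|\nu_t|)$, so they converge in that space to $\tilde v$. Thus the identity in~\eqref{eq:nu} holds for $v$, with last term $\int\tilde v\,d\nu_t$. Since $v=0$ a.e.\ on $S_t$, Proposition~\ref{prop:fine}(2) gives $\tilde v=0$ at quasi-every density point of $S_t$. Hence $\int\tilde v\,d\nu_t=0$. Differentiating the equation in~\eqref{eq:weak} now yields $a(u_t',v)=L_t(v)$.

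Finally, $\partial_tu(t,x)=0$ for a.e.\ $(t,x)$ such that $u(t,x)=0$. So for a.e.\ $t$ the trace of $u_t'$ vanishes a.e.\ on $\GT\cap\{u_t=0\}$, a set which contains $S_t$. Therefore $u_t'\in\K_t\subset W_t$, and both~\eqref{eq:linear} and~\eqref{SP} hold.

\emph{Item 2.} Apply item~1 to $c\mapsto(f+c,k,g)$ on bounded intervals, and let $N$ be the exceptional set. Fix $c\notin N$, and let $(u^{(s)},\lambda^{(s)})$ be the solution for the source $f+c+s$. As $t\to0^+$,
$$
\overline w_t:=\frac{u^{(t)}-u_0}t\to w,\qquad\underline w_t:=\frac{u^{(-t)}-u_0}t\to-w\qquad\text{in }V,
$$
where $w\in W_0$ solves $a(w,v)=\int_\Omega v$ on $W_0$ and vanishes a.e.\ on $\GT\cap\{u_0=0\}$. Testing with $w^-$ gives $w\ge0$. Since $(\lambda^{(t)}-\lambda_0)u_0\le0$,
$$
Q_t(\overline w_t)=\frac1{t^2}\int_{\GT}(\lambda^{(t)}-\lambda_0)u^{(t)}
\le\frac1t\int_{\GT}(\lambda^{(t)}-\lambda_0)\overline w_t=\int_\Omega\overline w_t-\|\overline w_t\|^2\to0 .
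$$
In the same way $Q_t(\underline w_t)\to0$.

If $v\in V$ and $|v|\le w$, then $v_t:=\max(\underline w_t,\min(v,\overline w_t))$ converges to $v$ in $V$. It lies pointwise between $\underline w_t$ and $\overline w_t$, so $Q_t(v_t)\le Q_t(\underline w_t)+Q_t(\overline w_t)\to0$. As $\mathcal R$ is a cone, it contains
$$
W^*:=\{v\in V\mid|v|\le Mw\text{ for some }M>0\}.
$$

The set $W^*$ is dense in $W_0$, by an argument familiar from the theory of varying domains~\cite{DM}. By truncation it suffices to approximate a bounded $v\in W_0$. Let $v_n\in W_0$ solve
$$
a(v_n,\varphi)+n\int_\Omega v_n\varphi=n\int_\Omega v\varphi\qquad(\varphi\in W_0).
$$
Testing with $v_n-v$ gives $\|v_n\|^2+n\|v_n-v\|_{\LL^2}^2=a(v_n,v)$. So $\|v_n\|\le\|v\|$ and $v_n\to v$ in $\LL^2$, whence $v_n\to v$ in $V$. Testing with $(\pm v_n-Mw)^+$, where $M=n\|v\|_{\LL^\infty}$, gives $|v_n|\le Mw$.

Consequently $W_0\subset\mathcal R$. Moreover every element of $W_0$ vanishes a.e.\ on $\GT\cap\{u_0=0\}$, because $w$ does. Hence $\K_0=W_0$, and Lemma~\ref{lem:epi} with $\C=\K_0$ completes the proof.
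\end{proof}

\section{A Counterexample with Smooth Data}\label{sec:counter}
We show that the exceptional sets in Theorem~\ref{thm:main} can be nonempty. As in~\cite{CW}, the solution vanishes on a null set of positive capacity. We tune the threshold near this set so that the difference quotients feel it along one sequence of parameters and not along another.

\subsection{Construction of the Data}
Let $\Omega$ be the unit disk, with polar coordinates $(r,\theta)$. Let $\GT$ and $\GD$ be the arcs $0<\theta<1$ and $\pi\le\theta\le3\pi/2$, and let $\GN$ be the rest of the circle. Let $w\in V$ solve $a(w,v)=-\int_\Omega v$ on $V$. It is nonpositive, subharmonic, and smooth up to the boundary away from $\GD$. By Hopf's lemma, $-M\le w\le-c_0$ on $\GT$ for some $M,c_0>0$.

Fix a smooth function $\chi:\R\to[0,1]$ which is positive exactly on $(0,1)$. Let $\chi_i$ be the sum of its affine copies on the $2^{i-1}$ gaps of length $3^{-i}$ of the middle-thirds Cantor set. Put $m_i:=\int\chi_i$ and $\nu_i:=\chi_i\sigma/m_i$. For $l<i$, each of the $2^l$ intervals remaining at stage $l$ has $\nu_i$-mass $2^{-l}$, and the density of $\nu_i$ is at most $C(3/2)^i$. Hence $\nu_i(J)\le C|J|^{\log2/\log3}$ for all arcs $J$ and all $i$. These probability measures therefore have bounded logarithmic energies, so they are bounded in $V^*$.

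Set $t_0=1$. For $i\ge1$ choose successively
$$
b_i:=2^{-i}\min\big(t_{i-1},\|\chi_i\|_{C^i}^{-1}\big),\qquad s_i:=b_im_i/i,\qquad a_i:=s_i/i,
$$
and then $t_i\in(0,t_{i-1}/2]$ so small that
\begin{equation}\label{eq:ti}
\sum_{l\le i}\frac{b_l}{a_l}\,\sigma\big(\{0<a_l\chi_l<Mt_i\}\big)\le\frac1i .
\end{equation}
The functions $\psi:=\sum a_i\chi_i$ and $g:=\sum b_i\chi_i$ are smooth on the circle, vanish outside $\GT$, and are positive a.e.\ on $\GT$. With a smooth cutoff $\eta$ equal to $0$ near $0$ and to $1$ near $1$, define
$$
u_0:=\eta(r)\big(\psi(\theta)+(1-r)g(\theta)\big),\qquad f:=-\Delta u_0\in C^\infty(\overline\Omega).
$$
Then $(u_0,g)$ solves~\eqref{eq:weak} for the data $(f,0,g)$.

\subsection{Failure of Differentiability}

\begin{myTheorem}\label{thm:counter}
For $D_t=(f-t,0,g)$, the map $t\mapsto u_t$ has no right derivative at $0$, even in the weak topology of $V$.
\end{myTheorem}

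\begin{proof}
Here $Q_t(v)=\frac2t\int_{\GT}g(\psi/t+v)^-$. By~\eqref{eq:Jt}, the quotient $w_t=(u_t-u_0)/t$ minimizes $\frac12\|v-w\|^2+Q_t(v)$. Comparing with $v=w$ and using~\eqref{eq:ti}, we get
$$
\tfrac12\|w_{t_i}-w\|^2\le Q_{t_i}(w)\le\frac{2M}{t_i}\int_{\{\psi<Mt_i\}}g\le\frac{2M^2}i+\frac{2M}{t_i}\sum_{l>i}b_l\le\frac{2M^2}i+\frac{2M}{2^{i}} .
$$
So $w_{t_i}\to w$. Comparing with $v=0$ and keeping only the gaps of length $3^{-i}$, we get
$$
\tfrac12\|w\|^2\ge Q_{s_i}(w_{s_i})\ge2i\int\Big(\frac1i+w_{s_i}\Big)^-d\nu_i .
$$
Hence $\liminf\int w_{s_i}\,d\nu_i\ge0$, whereas $\int w\,d\nu_i\le-c_0$. Since $(\nu_i)$ is bounded in $V^*$, it follows that $\liminf\|w_{s_i}-w\|>0$.

Finally, monotonicity of the friction law gives $\|w_t\|^2\le-\int_\Omega w_t$, and therefore $\|w_t-w\|^2\le\int_\Omega(w_t-w)$. So $\int_\Omega w_t$ has no limit as $t\to0^+$.
\end{proof}

\begin{myRem}
These data satisfy all the hypotheses of~\cite[Theorem 3.21]{BCJ} other than \emph{(H)}. Hence \emph{(H)} fails for them, and it cannot simply be deleted from that theorem.
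\end{myRem}

\section{Conclusions}
On an arbitrary Lipschitz domain, the Signorini problem of~\cite{BCJ} gives the derivative of the Tresca solution at almost every parameter, and the epi-differentiability hypothesis holds for almost every constant shift of the load. At the remaining parameters the derivative may not exist. Our proofs use the order structure of the scalar problem, and they do not cover linear elasticity.

\appendix
\section{A Sufficient Condition for Differentiability at a Prescribed Parameter}\label{app}
If $u_0=0$ on $\GT$, then $Q_t=0$ on $\K_0$ and (H) holds, as observed in~\cite[Appendix A.1]{BCJ}. The following result covers every other load that lies above such a load. In particular, taking $(f^\flat,k^\flat)=(0,0)$, the right derivative exists whenever $f_0\ge0$ and $k_0\ge0$. There is no further condition on $\Omega$ or $g_0$, and no sign condition on the perturbation.

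\begin{myTheorem}
Let $(D_t)_{t\ge0}$ be admissible and right differentiable in $\D$ at $0$, with $u_0\not\equiv0$ on $\GT$. Assume that, for some $f^\flat\le f_0$ and $k^\flat\le k_0$, the solution $u^\flat$ for the data $(f^\flat,k^\flat,g_0)\in\D$ vanishes on $\GT$. Put $U:=u_0-u^\flat$, and let $\mathcal T$ be the closure in $\HH^1(\Omega)$ of $\{v\mid v\ge-MU\text{ for some }M>0\}$. Then the right derivative $u_0'$ exists in $V$, and it solves~\eqref{SP} at $t=0$ with $\K_0$ replaced by $\K_0\cap\mathcal T$.
\end{myTheorem}

\begin{myRem}
By Mignot's description of tangent cones~\cite{Mi}, $v\in\mathcal T$ means that $\tilde v\ge0$ q.e.\ on $\{\tilde U=0\}$. The unilateral condition is thus imposed quasi-everywhere. The proof does not use this description.
\end{myRem}

\begin{proof}
Subtracting the two equations gives
\begin{equation}\label{eq:super}
a(U,z)+\int_{\GT}(\lambda_0-\lambda^\flat)z\ge0\qquad(0\le z\in V).
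\end{equation}
The choice $z=U^-$ and monotonicity of the friction law give $U\ge0$. Since $U$ is superharmonic and nonzero, $U>0$ a.e.\ in $\Omega$. Also $U=u_0$ on $\GT$. We check the assumptions of Lemma~\ref{lem:epi} for $\C=\K_0\cap\mathcal T$, using
$$
Q_t(v)=\frac1t\int_{\GT}\Big((g_0-\lambda_0)(U/t+v)^++(g_0+\lambda_0)(U/t+v)^-\Big).
$$

Let $v\in\C$, and let $v_n\to v$ in $\HH^1(\Omega)$ with $v_n\ge-M_nU$. The functions $\hat v_n:=v^+-\min(v^-,v_n^-)$ belong to $\K_0$, satisfy $\hat v_n\ge-M_nU$, and converge to $v$. Where $\lambda_0<g_0$ we have $U=0$ and $\hat v_n\le0$. Hence $Q_t(\hat v_n)=0$ for $t\le1/M_n$. Since $\mathcal R$ is closed, $\C\subset\mathcal R$.

Now let $v_j\rightharpoonup v\in\K_0$ with $t_j\to0^+$ and $Q_{t_j}(v_j)$ bounded, and put $z_j:=(U/t_j+v_j)^-\in V$. By~\eqref{eq:super} and $-\lambda^\flat\le g_0$,
$$
\|z_j\|^2=-a(U/t_j+v_j,z_j)\le Q_{t_j}(v_j)+\|v_j\|\|z_j\| .
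$$
So $(z_j)$ is bounded in $V$. It tends to $0$ in measure because $U>0$ a.e., hence $z_j\rightharpoonup0$. Thus $v$ is the weak limit of the functions $v_j+z_j\ge-U/t_j$. As $\mathcal T$ is closed and convex, $v\in\mathcal T$. Lemma~\ref{lem:epi} gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} D.~R. Adams and L.~I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.
\bibitem{AB} S.~Adly and L.~Bourdin. Sensitivity analysis of variational inequalities via twice epi-differentiability and proto-differentiability of the proximity operator. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{ALP} M.~Allen, E.~Lindgren and A.~Petrosyan. The two-phase fractional obstacle problem. \emph{SIAM J. Math. Anal.} 47, 2015. arXiv:1212.1492.
\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
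\bibitem{ASW} J.~Andersson, H.~Shahgholian and G.~S. Weiss. Uniform regularity close to cross singularities in an unstable free boundary problem. \emph{Comm. Math. Phys.} 296, 2010.
\bibitem{AL} M.~Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. \emph{Comm. Pure Appl. Math.} 40, 1987.
\bibitem{BCJ} L.~Bourdin, F.~Caubet and A.~Jacob de Cordemoy. Sensitivity analysis of a scalar mechanical contact problem with perturbation of the Tresca's friction law. arXiv:2410.11760.
\bibitem{BS} H.~Brezis and W.~A. Strauss. Semi-linear second-order elliptic equations in $L^1$. \emph{J. Math. Soc. Japan} 25, 1973.
\bibitem{CCF} L.~Caffarelli, F.~Cagnetti and A.~Figalli. Optimal regularity and structure of the free boundary for minimizers in cohesive zone models. arXiv:1712.08133.
\bibitem{Ch} C.~Christof. \emph{Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind}. Dissertation, TU Dortmund, 2018.
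\bibitem{CM} C.~Christof and C.~Meyer. Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind. \emph{Set-Valued Var. Anal.} 27, 2019.
\bibitem{CW} C.~Christof and G.~Wachsmuth. On the non-polyhedricity of sets with upper and lower bounds in dual spaces. arXiv:1711.02588.
\bibitem{CF} G.~Colombo and A.~Figalli. Generic regularity of equilibrium measures for the logarithmic potential with external fields. arXiv:2412.15825.
\bibitem{Da} B.~E.~J. Dahlberg. Estimates of harmonic measure. \emph{Arch. Rational Mech. Anal.} 65:275--288, 1977.
\bibitem{DM} G.~Dal Maso and F.~Murat. Asymptotic behaviour and correctors for Dirichlet problems in perforated domains with homogeneous monotone operators. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 24, 1997.
\bibitem{Do} C.~N. Do. Generalized second-order derivatives of convex functions in reflexive Banach spaces. \emph{Trans. Amer. Math. Soc.} 334, 1992.
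\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{JK} D.~S. Jerison and C.~E. Kenig. The Neumann problem on Lipschitz domains. \emph{Bull. Amer. Math. Soc.} 4:203--207, 1981.
\bibitem{Ke} C.~E. Kenig. \emph{Harmonic Analysis Techniques for Second Order Elliptic Boundary Value Problems}. CBMS 83, American Mathematical Society, 1994.
\bibitem{Mi} F.~Mignot. Contr\^ole dans les in\'equations variationelles elliptiques. \emph{J. Funct. Anal.} 22:130--185, 1976.
\bibitem{SZ} J.~Soko{\l}owski and J.-P. Zol\'esio. \emph{Introduction to Shape Optimization}. Springer, 1992.
\end{thebibliography}
\end{document}
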